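\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{prf}{\par\noindent{\it Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\Vol}{\operatorname{vol}}

\begin{document}

\begin{frontmatter}

\title{A $1+1/m-(4+o(1))/m^2$ Approximation Threshold for 2-Dimensional
Vector Packing with Weights at Most $1/m$, Unless
$\mathrm{NP}\subseteq\mathrm{BPP}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider 2-dimensional vector packing when no weight exceeds a fixed
fraction $\rho$ of the bin capacity. Otoo, Pinar, and Rotem showed that the
asymptotic ratio $1/(1-\rho)$ can be reached in linear time. Let
$m=\lfloor 1/\rho\rfloor$. We prove that, unless
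$\mathrm{NP}\subseteq\mathrm{BPP}$, the best asymptotic ratio attainable in
polynomial time is $1+1/m-(4+o(1))/m^2$ as $\rho\to0$. Under this assumption,
the largest possible improvement of the linear-time ratio lies between
$(4-o(1))\rho^2$ and $(5+o(1))\rho^2$. Assuming only
$\mathrm{P}\ne\mathrm{NP}$, the lower bound holds for deterministic
algorithms with 16 in place of 4.
\end{abstract}

\begin{keyword}
Approximation algorithms \sep Hardness of approximation \sep Vector packing
\end{keyword}
\end{frontmatter}

\section{Introduction}

An instance of the 2-dimensional vector packing problem is a list of items,
each with two nonnegative weights. The items must be divided among as few
bins as possible, and in every bin each of the two weights may sum to at
most 1. Woeginger~\cite{Woe} and Ray~\cite{Ray}, who corrected the original
proof, showed that the problem has no asymptotic approximation scheme unless
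$\mathrm{P}=\mathrm{NP}$. Approximation algorithms for general instances are
given in~\cite{BCS,BEK}.

This paper concerns instances in which every weight is at most a small
constant $\rho$, as happens when files with a size and a load are placed on
disks. Chang, Hwang, and Park~\cite{CHP} obtained the asymptotic ratio
$\frac1{1-\rho}$ in quadratic time. Otoo, Pinar, and Rotem~\cite{OPR}
obtained it in linear time and in place, and asked whether linear-time
algorithms can have better bounds when the weights are restricted. We ask how
much there is to gain even if any polynomial running time is allowed.

Let $m=\lfloor1/\rho\rfloor$. We show that, unless
$\mathrm{NP}\subseteq\mathrm{BPP}$, the best asymptotic ratio of a
polynomial-time algorithm is
\[
1+\frac1m-\frac{4+o(1)}{m^2}
\;=\;\frac1{1-\rho}-\bigl(5-\{1/\rho\}+o(1)\bigr)\rho^2
\qquad\mbox{as }\rho\to0,
\]
where $\{x\}$ is the fractional part of $x$. The linear-time algorithm is
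then optimal to first order in $\rho$, and the formula gives its loss at
second order. If we assume only $\mathrm{P}\ne\mathrm{NP}$, we obtain the
lower bound $1+1/m-(16+o(1))/m^2$ for deterministic algorithms, even on
instances that can be packed with no unused space.

The closest earlier lower bound that we know of is Ray's~\cite{Ray}. It is
$1+\rho^2/400$, and it concerns the larger class of instances in which only
one weight of each item has to be at most $\rho$. In the other direction,
using the algorithm of~\cite{CHP} within the linear programming method of
Bansal, Caprara, and Sviridenko~\cite{BCS} gives ratios arbitrarily close to
$1+\ln\frac1{1-\rho}=1+\rho+\rho^2/2+O(\rho^3)$. We improve both bounds for
small $\rho$.

The constant 4 comes from $k$-set packing. After the hardness results
of~\cite{HSS,LST}, Hajiaghayi and Mittal~\cite{HM} and Hu et al.~\cite{Hu}
showed that its approximation threshold is $(1/4+o(1))k$ unless
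$\mathrm{NP}\subseteq\mathrm{BPP}$. Neither half of their result transfers
directly. For the lower bound, the sets must be described by numbers. The
usual encoding~\cite{GJ,Woe,Ray} creates one item for every set, and the
items of the unchosen sets then take up bins. To see the coefficient of
$1/m^2$, we need yes-instances in which all but an $o(1/m)$ fraction of the
items lie in completely full bins. Our main step is an encoding with no such
surplus. It separates the location of a set from its local description. There
are only constantly many local descriptions, so the reduction can try every
possible supply of them. For the upper bound, the bins found by set packing
must not make the remaining items harder to pack. We ensure this by allowing
only bins whose rounded contents match distinct bins of an optimal solution.

\section{Notation}

We fix $0<\rho\le1/2$ and put $m=\lfloor1/\rho\rfloor$, so that
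$\frac1{m+1}<\rho\le\frac1m$. The problem is the following.

\medskip
{\it Each item $x$ has rational weights $s_x,l_x\in[0,\rho]$. Partition the
items into as few bins as possible so that every bin $B$ satisfies
\[
s(B):=\sum_{x\in B}s_x\le1\quad\mbox{and}\quad l(B):=\sum_{x\in B}l_x\le1 .
\]}

\noindent
The optimal number of bins is $C^*$. The \emph{volume} of a set $X$ of items
is $\Vol(X)=\max\{s(X),l(X)\}$. An algorithm has \emph{asymptotic ratio}
$\alpha$ if it returns a packing with at most $\alpha C^*+o(C^*)$ bins. A
randomized algorithm must do so with probability at least $2/3$. We write
$\alpha(\rho)$ for the infimum of the asymptotic ratios of randomized
polynomial-time algorithms. The polynomial, and additive terms written
$O(1)$, may depend on $\rho$.

A \emph{game} is a bipartite multigraph with a finite label set $\Sigma$ and
a relation $\Phi_e\subseteq\Sigma^2$ on each edge $e$. A labeling of the
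vertices satisfies $e$ if the labels of its two ends form a pair in $\Phi_e$.
A \emph{$(c,d)$-system} has variables divided into $c$ \emph{sides}, a label
set $\Sigma$, and a list of constraints. Each constraint consists of one
variable from each side and a relation $\Phi\subseteq\Sigma^c$, and each
variable lies in exactly $d$ constraints. The \emph{value} of a game or
system is the largest fraction of its edges or constraints that one labeling
satisfies.

We use four known results.

\begin{fact}[{\cite{CHP}; see the proof of Theorem~1 in~\cite{OPR}}]
\label{f:chp}
A set $X$ of items with weights at most $\rho$ can be packed in polynomial
time into at most $\Vol(X)/(1-\rho)+O(1)$ bins.
\end{fact}

\begin{fact}[{Minzer and Zheng~\cite{MZ}}]
\label{f:mz}
For every $\xi>0$, every sufficiently large power of two $R$, and every
$\delta>0$, it is NP-hard to distinguish games of value at least $1-\delta$
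from games of value at most $R^{-1+\xi}$, among games with $R$ labels.
\end{fact}

\noindent
It matters to us that $\delta$ is chosen after $R$. Edge weights, if present,
can be replaced by parallel edges. This changes the value by an arbitrarily
small constant, which is absorbed in $\xi$ and $\delta$.

\begin{fact}[{Raz~\cite{Raz}, applied to the game of Feige~\cite{Feige}}]
\label{f:raz}
There is a constant $\kappa>0$ such that, for every integer $u\ge1$, it is
NP-hard to distinguish games of value $1$ from games of value at most
$2^{-\kappa u}$, among games with $7^u$ labels and maximum degree at most
$5^u$.
\end{fact}

\begin{fact}[{Hajiaghayi and Mittal~\cite[Theorem 1.1]{HM}}]
\label{f:hm}
For every fixed $k\ge3$, the largest number of pairwise disjoint members of a
given family of sets of size at most $k$ can be approximated within a factor
$k/4+O(\sqrt k)$, and such a subfamily can be found, in deterministic
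polynomial time.
\end{fact}

We also use a standard property of linear programs, which we call the
\emph{vertex bound}. Suppose that each of $a$ objects is distributed
fractionally among some options, subject to $b$ further linear inequalities.
A vertex of the feasible region has at most $a+b$ positive coordinates, so it
splits at most $b$ objects.

\section{The Lower Bound}

We first turn a $(c,d)$-system into packing instances whose best optimum is
given exactly by the value of the system. We then construct hard systems with
$c=2$ and $c=4$. The coefficient of $1/m^2$ will be $c^2$.

The first lemma is the covering construction of Hajiaghayi and
Mittal~\cite[Section~1.3 and Lemma~10.7]{HM}. We give a proof with the
parameters that we need.

\begin{lemma}
\label{lem:cover}
Let $p$ be a prime, $\nu\ge1$ an integer, $q=p^\nu$, and $d=q^2$. There are
abelian groups $\Omega$ and $G$ of orders $q^{\nu+1}$ and $d$, and a list of
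$r\le\bigl(1+\frac{2\nu+1}{p}\bigr)d$ homomorphisms from $\Omega$ to $G$,
with the following property. For all nonzero $f\in\Omega$ and nonzero
$g\in G$, some $\phi$ in the list has $\phi(f)=g$.
\end{lemma}

\begin{prf}
Let $G=\F_q^2$, and let $\Omega$ be the additive group of $\F_p$-affine maps
$f:\F_q\to\F_q$. Write $f_0=f-f(0)$, and fix a basis $b_1,\ldots,b_\nu$ of
$\F_q$ over $\F_p$. For each $\lambda\in\F_q$, the list contains the maps
\begin{enumerate}
\item $f\mapsto\lambda f(x)\,(1,x)$, for $x\in\F_q$;
\item $f\mapsto\lambda\bigl(f_0(b_j),\;y f_0(b_j)-b_jf(y)\bigr)$, for
$1\le j\le\nu$ and $y$ in the $\F_p$-span of the basis elements other than
$b_j$;
\item $f\mapsto(0,\lambda f(x))$, for $x\in\{0,b_1,\ldots,b_\nu\}$.
\end{enumerate}
These maps are additive. Their number is $q^2+\nu q^2/p+(\nu+1)q$, which is
within the stated bound.

Let $f\ne0$. Then $f$ is nonzero at one of $0,b_1,\ldots,b_\nu$, so the third
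family reaches every $g$ with first coordinate 0. Any other $g$ is a multiple
of some $(1,x)$. If $f(x)\ne0$, the first family reaches it. If $f(x)=0$,
then $f$ is not constant, so $f_0(b_j)\neq0$ for some $j$. Write $x=y+tb_j$
with $t\in\F_p$ and $y$ in the span of the other basis elements. Then
$f(y)=-tf_0(b_j)$, and the second family contains maps that send $f$ to
$\lambda f_0(b_j)(1,x)$ for every $\lambda$.
\end{prf}

\begin{lemma}
\label{lem:encode}
Fix $c$ and the objects of Lemma~\ref{lem:cover}, and suppose $cr\le m-1$.
Given a $(c,d)$-system with $n$ constraints and at most $|\Omega|$ labels, one
can compute in polynomial time a list of packing instances with the following
properties. Each instance has $(m+1)n$ items, all weights are at most $\rho$,
and $s_x+l_x=2/(m+1)$ for every item $x$. If the system has value $t/n$, then
the smallest optimum among the instances is
\[
n+\left\lceil\frac{n-t}{m}\right\rceil .
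\]
\end{lemma}

\begin{prf}
Put $k=m+1$ and regard the labels as elements of $\Omega$. To each
$i\in\{1,\ldots,m-1\}$ assign a side $\pi(i)$ and a map $\phi_i$ from
Lemma~\ref{lem:cover}, so that every pair of a side and a map occurs at least
once. This is possible because $cr\le m-1$.

For each variable $v$, fix a bijection from the $d$ constraints containing
$v$ to $G$. The image of a constraint is its \emph{port} at $v$. A constraint
with variables $v_1,\ldots,v_c$ and relation $\Phi$ has the \emph{shape}
$S=(\Phi,g_1,\ldots,g_c)$, where $g_j$ is its port at $v_j$. A \emph{checker}
is a pair $(S,a)$, where $S=(\Phi,g_1,\ldots,g_c)$ is any possible shape and
$a=(a_1,\ldots,a_c)\in\Phi$. A checker does not name any variable, so the
number of checkers is bounded independently of $n$. Hence there are only
polynomially many multisets $K$ of $n$ checkers. We build one instance $I_K$
for each of them.

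\emph{The items.} There are $k$ classes of $n$ items each. For $i\le m-1$,
class $i$ has an item $(i,v,g)$ for each of the $n/d$ variables $v$ on side
$\pi(i)$ and each $g\in G$. Class $m$ has an item for each constraint. Class
$m+1$ has an item for each member of $K$.

Give distinct numbers $1,2,\ldots$ to the variables, the elements of $G$, and
the shapes, and write $\#$ for this numbering. Each item receives an integer
vector with coordinates $U_1,\ldots,U_k$, $V_1,\ldots,V_{m-1}$,
$W_1,\ldots,W_{m-1}$, and $Y$. An item of class $i$ has $U_i=k-1$ and
$U_j=-1$ for $j\ne i$. Its other nonzero coordinates are as follows.
\begin{itemize}
\item The item $(i,v,g)$ has $V_i=\#v$ and $W_i=\#g$.
\item A constraint with variables $v_1,\ldots,v_c$ and shape $S$ has
$Y=\#S$, and $V_i=-\#v_{\pi(i)}$ for all $i\le m-1$.
\item A checker $(S,a)$ with $S=(\Phi,g_1,\ldots,g_c)$ has $Y=-\#S$, and
$W_i=-\#\bigl(g_{\pi(i)}+\phi_i(a_{\pi(i)})\bigr)$ for all $i\le m-1$.
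\end{itemize}
Let $Z$ be the largest absolute value of an entry. Read the vector of an item
$x$ as the signed digits of an integer $z_x$ in base $kZ+1$. A sum of $k$
vectors has entries smaller than the base in absolute value. Considering its
lowest nonzero entry shows that it vanishes if and only if the corresponding
sum of integers does. Fix a rational $\theta$ with $0<\theta\le\rho-1/k$, and
let $\eta=\theta/\max_x|z_x|$. Following~\cite{Woe,Ray}, we use the two
capacities to enforce one equation:
\[
s_x=\frac1k+\eta z_x,\qquad l_x=\frac1k-\eta z_x .
\]
These weights lie in $[0,\rho]$, since $\theta\le1/m-1/k\le1/k$.

\emph{The full bins.} Any $m$ items fit in a bin, because $\rho\le1/m$. No
$k+1$ items fit, because $s_x+l_x=2/k$. A set of $k$ items fits if and only
if its vectors sum to zero, and we then call it \emph{full}.

The $U$-coordinates of $k$ items sum to zero exactly when there is one item
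from each class. Given this, the coordinate $Y$ says that the checker has the
shape of the constraint, and $V_i$ and $W_i$ determine the item of class $i$.
So the full sets are exactly those that consist of a constraint, with
variables $v_j$ and ports $g_j$, a checker $(S,a)$ of the same shape, and the
items
\begin{equation}
\label{eq:full}
\bigl(i,\;v_{\pi(i)},\;g_{\pi(i)}+\phi_i(a_{\pi(i)})\bigr),
\qquad i=1,\ldots,m-1 .
\end{equation}
We say that this set gives the label $a_j$ to $v_j$. These labels satisfy the
constraint.

\emph{No instance has a smaller optimum.} Two disjoint full sets contain
different constraints. Suppose that they give labels $f\ne f'$ to a common
variable $v$. Their ports $g,g'$ at $v$ differ. By Lemma~\ref{lem:cover},
there is an $i$ such that $\pi(i)$ is the side of $v$ and
$\phi_i(f-f')=g'-g$. Both sets then contain $(i,v,g+\phi_i(f))$, a
contradiction. The full bins of a packing therefore agree with a single
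labeling, and there are at most $t$ of them. A packing with $b$ bins has
$(m+1)n\le mb+t$, which gives $b\ge n+\lceil(n-t)/m\rceil$.

\emph{Some instance attains the bound.} Take a labeling that satisfies $t$
constraints. For each of them, put into $K$ the checker formed by its shape
and the labels of its variables. Add $n-t$ arbitrary checkers. Each satisfied
constraint now yields a full set with its own checker item. These sets are
disjoint: two constraints at a variable use the same label and different
ports, so their items in~(\ref{eq:full}) differ. Packing the other items $m$
to a bin gives $t+\lceil(m+1)(n-t)/m\rceil=n+\lceil(n-t)/m\rceil$ bins.
\end{prf}

We next need hard systems. The union bound in the following proof is the one
used for sampled games by Lee and Manurangsi~\cite{LM} and in~\cite{MZ,HM}.
We split vertices instead of sampling edges, since every degree must be
exactly $d$.

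\begin{lemma}
\label{lem:two}
For every $0<\varepsilon\le1$ there is an integer $A$ with the following
property. For all sufficiently large $d$ and all $\delta>0$, there is a
randomized polynomial-time reduction from SAT to $(2,d)$-systems with at most
$d^A$ labels. A satisfiable formula always gives value at least $1-\delta$.
An unsatisfiable formula gives value at most $2(1+\varepsilon)/d$ with
probability at least $3/4$.
\end{lemma}

\begin{prf}
Define $\xi$ by $1/(1-2\xi)=1+\varepsilon$, and let $R$ be the least power of
two with $R^\xi\ge\ee^3d$. Then $R\le d^A$ for an $A$ that depends only on
$\varepsilon$. Take a game from Fact~\ref{f:mz}. Let it have $M$ edges, and
put $\sigma=R^{-1+\xi}$.

Replace each edge by $d$ parallel copies, giving $n=dM$ edges and the same
value. Replace each vertex of original degree $h$ by $h$ clones with $d$
places each. Assign its $hd$ edges to these places by a uniformly random
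bijection, independently for different vertices. The result is a
$(2,d)$-system. Clones can copy the label of their vertex, so the value does
not decrease.

Suppose that the game has value at most $\sigma$, and fix a labeling of the
$2M$ clones. Let $p_e$ be the probability that $e$ is satisfied when each
vertex independently takes the label of a uniformly random clone. Then
$\sum_ep_e\le\sigma n$.

Let $t=\lceil2(1+\varepsilon)M\rceil$, and let $T$ be a set of $t$ edges. If
a vertex has $w$ places and meets $j$ edges of $T$, any given placement of
those edges has probability at most $(w-j)!/w!\le(\ee/w)^j$. The inequality
holds because the geometric mean of $w,w-1,\ldots,w-j+1$ is at least
$(w!)^{1/w}\ge w/\ee$. An event determined by the places of the $2t$ edge
ends of $T$ is thus at most $\ee^{2t}$ times as likely as it would be with
independent uniform places. In particular, all of $T$ is satisfied with
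probability at most $\ee^{2t}\prod_{e\in T}p_e$. Summing over $T$, the
labeling satisfies $t$ or more edges with probability at most
\[
\ee^{2t}\frac{(\sigma n)^t}{t!}
\le\left(\frac{\ee^3\sigma dM}{t}\right)^{t}
\le\left(\frac{R^{-1+2\xi}}{2}\right)^{t}
\le2^{-t}R^{-2M}.
\]
There are $R^{2M}$ labelings. With probability at least $1-2^{-t}\ge3/4$,
each of them satisfies at most $t-1<2(1+\varepsilon)n/d$ edges.
\end{prf}

For a deterministic reduction we replace each vertex by a sparse graph of
constant size, in the spirit of the degree reduction of Papadimitriou and
Yannakakis~\cite{PY}.

\begin{lemma}
\label{lem:four}
For every $0<\varepsilon\le1$ there is an integer $A$ such that, for every
$d\ge2$, it is NP-hard to distinguish value $1$ from value at most
$4(1+\varepsilon)/d$, among $(4,d)$-systems with at most $d^A$ labels.
\end{lemma}

\begin{prf}
Put $\xi=\varepsilon/2$ and $\Lambda=(6\ee^3d^2)^{1/\xi}$. We claim that for
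every $h$ there is a $d$-regular bipartite multigraph $H_h$, with $h$ nodes
in each part, in which any $j\le h/\Lambda$ nodes span at most $(1+\xi)j$
edges. Match the $hd$ half-edges of one part to those of the other uniformly
at random. For $1\le j\le h/\Lambda$ and $t=\lceil(1+\xi)j\rceil$, the
probability that some $j$ nodes span $t$ or more edges is at most
\[
\binom{2h}{j}\binom{jd}{t}\Bigl(\frac jh\Bigr)^{t}
\le\Bigl(\frac{2\ee h}{j}\Bigr)^{j}\Bigl(\frac{\ee dj}{h}\Bigr)^{(1+\xi)j}
\le\bigl(2\ee^3d^2\Lambda^{-\xi}\bigr)^j=3^{-j}.
\]
Here we used $\binom{jd}{t}\le(\ee d)^t$ and $\ee dj/h\le1$. These bounds sum
to less than 1, which proves the claim.

Apply Fact~\ref{f:raz} with the least $u$ for which
$\sigma:=2^{-\kappa u}\le\xi/(\Lambda^2d)$. Then $7^u\le d^A$ for an $A$ that
depends only on $\varepsilon$. Let the game have $M$ edges, and replace each
by $d$ parallel copies, so that there are $n=dM$ edges. For each vertex $v$
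of original degree $h$, take a copy of $H_h$ and identify its $hd$ edges with
the edges at $v$. Since $h\le5^u$, we can find $H_h$ in constant time.

The $4M$ nodes of these copies are the variables. The side of a node records
the part of the game that contains $v$ and the part of $H_h$ that contains
the node. An edge $e=vw$ has two end nodes in the copy at $v$ and two in the
copy at $w$. Its constraint requires that the first two have a common label
$a$, that the other two have a common label $b$, and that $(a,b)\in\Phi_e$.
This is a $(4,d)$-system, and it has value 1 if the game does.

Suppose that the game has value at most $\sigma$, and fix a labeling of the
nodes. Call a label \emph{popular} at $v$ if more than $h/\Lambda$ of the
$2h$ nodes at $v$ carry it. At most $2\Lambda$ labels are popular at $v$. A
satisfied constraint that uses an unpopular label at $v$ is an edge of $H_h$
spanned by the nodes with that label. Summing over vertices and unpopular
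labels, there are at most $(1+\xi)4M$ such constraints.

Now let each vertex independently choose one of its popular labels uniformly
at random, or any label if none is popular. The edge of every other satisfied
constraint is satisfied with probability at least $1/(4\Lambda^2)$. So there
are at most $4\Lambda^2\sigma n\le4\xi M$ of these. The total is at most
$4(1+2\xi)M=4(1+\varepsilon)n/d$.
\end{prf}

\begin{theorem}
\label{thm:lower}
For every $\varepsilon>0$ there is an $m_0$ such that the following hold for
every fixed $\rho$ with $m=\lfloor1/\rho\rfloor\ge m_0$.
\begin{enumerate}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, we have
$\alpha(\rho)\ge1+1/m-(4+\varepsilon)/m^2$.
\item[(b)] Unless $\mathrm{P}=\mathrm{NP}$, no deterministic polynomial-time
algorithm has asymptotic ratio below $1+1/m-(16+\varepsilon)/m^2$. This
remains true if the ratio is required only on instances that have a packing
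with $s(B)=l(B)=1$ for every bin $B$.
\end{enumerate}
\end{theorem}

\begin{prf}
Let $c=2$ for (a) and $c=4$ for (b). Choose $0<\xi\le1$ with
$(1+\xi)(1+2\xi)c^2\le c^2+\varepsilon$. Let $A$ be given by
Lemma~\ref{lem:two} or Lemma~\ref{lem:four}, respectively, with $\xi$ in
place of $\varepsilon$. Put $\nu=2A$, and let $p$ be the largest prime with
$d:=p^{2\nu}\le m/(c(1+\xi))$. The ratio of consecutive primes tends to 1.
Hence, for all large $m$, the objects of Lemma~\ref{lem:cover} satisfy
\[
d\ge\frac{m}{c(1+2\xi)},\qquad
cr\le\Bigl(1+\frac{2\nu+1}{p}\Bigr)\frac{m}{1+\xi}\le m-1,\qquad
|\Omega|\ge d^A .
\]
So Lemma~\ref{lem:encode} applies to the systems of Lemma~\ref{lem:two}
or~\ref{lem:four}. Moreover, $c(1+\xi)/d\le(c^2+\varepsilon)/m$.

Let $\alpha_0=1+1/m-(c^2+\varepsilon)/m^2$, and suppose that an algorithm has
asymptotic ratio $\alpha<\alpha_0$. Choose $\delta>0$ with
$\alpha(1+\delta/m)<\alpha_0$. Given a formula, compute its $(c,d)$-system.
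By taking disjoint copies, which preserves the value, we may assume that the
number $n$ of constraints exceeds any given constant. Run the algorithm,
within its polynomial time bound, on every instance of
Lemma~\ref{lem:encode}. Accept if some run returns a feasible packing with
fewer than $\alpha_0n$ bins.

If the formula is satisfiable, some instance has
$n\le C^*\le(1+\delta/m)n+1$. For large $n$, a successful run on that
instance makes us accept. If the system has value at most
$(c^2+\varepsilon)/m$, every instance has $C^*\ge\alpha_0n$, and we reject.
In case (a) this decides SAT with error probability at most $1/3$. In case
(b) it decides SAT deterministically. In that case the relevant instance for
a satisfiable formula has $C^*=n$. Its weights sum to $2n$, so both
capacities of all $n$ bins are met exactly.
\end{prf}

\section{The Algorithm}

This section shows that the constant 4 in Theorem~\ref{thm:lower} cannot be
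lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Algorithm~\ref{alg} finds
some bins by set packing and rebuilds the others from a rounded description.
Rebuilding a bin costs at most one of its large items, apart from negligible
losses. The displaced items are packed using Fact~\ref{f:chp}.

Put $\tau=m^{-3}$, $J=2/\tau$, $\gamma=\tau/J$, and $Q=\gamma^{-2}$. An item
$x$ is \emph{large} if $\max\{s_x,l_x\}\ge\tau$ and \emph{small} otherwise. A
bin holds at most $J$ large items, so their number $n_L$ is at most $JC^*$.
The \emph{cell} of a large item is
$(\lfloor s_x/\gamma\rfloor,\lfloor l_x/\gamma\rfloor)$. There are at most
$Q$ cells.

Let $N=\lfloor\tau n_L/(JQ)\rfloor+1$. Sort the large items by nonincreasing
$s$-weight, and cut the list into consecutive \emph{$s$-groups} of $N$ items,
the last one possibly shorter. Define \emph{$l$-groups} in the same way. The
\emph{type} of a large item consists of its cell, its $s$-group, and its
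$l$-group. The \emph{pattern} of a bin is the multiset of the types of its
large items. The numbers of types and patterns are bounded by functions
of $m$.

A bin is \emph{critical} if it consists of $m+1$, $m+2$, $m+3$, or $m+4$
large items and nothing else. A feasible bin $B$ is \emph{safe} if it is of
one of three \emph{kinds}:
\begin{enumerate}
\item $B$ consists of at most $m$ large items and nothing else;
\item $l(B)\le1-\tau$;
\item $s(B)\le1-\tau$.
\end{enumerate}
If several kinds apply, we fix one. The \emph{profile} of a collection of
safe bins records how many bins there are of each kind and pattern. In
Algorithm~\ref{alg}, all counts range from 0 to the number of items, so both
loops have polynomial length.

\begin{algorithm}[ht]
\caption{Packing items with weights at most $1/m$}
\label{alg}
\ForEach{choice of counts $n_P$ for the patterns $P$ with $m+1\le|P|\le m+4$}{
create $n_P$ tokens for each such pattern $P$\;
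form all sets $B\cup\{o\}$, where $B$ is a feasible critical bin and $o$ is a
token for the pattern of $B$\;
choose disjoint sets by Fact~\ref{f:hm}, and open their bins\;
let $X$ be the set of items that are still unpacked\;
\ForEach{profile}{
try to pack $X$ by the procedure of Lemma~\ref{lem:rebuild}\;
}
}
\Return{the feasible packing with the fewest bins found}\;
\end{algorithm}

The next lemma uses the linear grouping of Fernandez de la Vega and
Lueker~\cite{FL} in one coordinate and free space in the other. Bansal,
Eli\'a\v{s}, and Khan~\cite{BEK} use this combination for vectors. Jansen and
Pr\"adel~\cite{JP} let the free direction depend on the bin when packing
rectangles. We need a version in which the items to be packed agree with
those of the reference packing only in their types.

\begin{lemma}
\label{lem:rebuild}
Let $X$ and $X'$ be sets of items that contain the same small items and the
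same number of large items of each type. Suppose that $X'$ is partitioned
into $b\le C^*$ safe bins and a set $D$. Given only $X$ and the profile of
these bins, one can pack $X$ in polynomial time into at most
\[
b+\frac{m}{m-1}\bigl(\Vol(D)+5\tau C^*\bigr)+O(1)
\]
bins.
\end{lemma}

\begin{prf}
Open $b$ bins as prescribed by the profile, with one \emph{slot} for each
member of each pattern. For the analysis, identify the slots with the large
items of the $b$ safe bins. Fill every slot with a distinct item of $X$ of
its type. Put the other large items of $X$ into a leftover set $D'$. They
correspond, type by type, to the large items of $D$.

For each cell, list the slots of that cell in bins of kind 2, in the order of
their $s$-groups. Let $x_1,x_2,\ldots$ be the items in these slots. Move the
first $N$ items, or all of them if there are fewer, to $D'$. Move each
$x_{j+N}$ to slot $j$, leaving the last slots empty. A group has at most $N$
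members, so slot $j+N$ belongs to a later $s$-group than slot $j$. Thus the
$s$-weight of $x_{j+N}$ is at most that of slot $j$. Its $l$-weight exceeds
that of slot $j$ by at most $\gamma$, since they share a cell.

In a bin of kind 2, the total $s$-weight of the large items is now at most
what it was in the safe bin. Their total $l$-weight is larger by at most
$J\gamma=\tau$. So the small items of the safe bin still fit. Treat the bins
of kind 3 symmetrically. The bins of kind 1 are feasible because any $m$
items fit.

Now solve a linear program that distributes each small item fractionally
among the $b$ bins and $D'$. It respects the $2b$ capacities and minimizes a
common upper bound on $s(D')$ and $l(D')$. Placing the small items as in the
partition of $X'$ shows that the minimum is at most
\[
\Vol(D)+\gamma n_L+2QN\le\Vol(D)+3\tau C^*+2Q .
\]
Fix the bound at this minimum and take a vertex solution. By the vertex
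bound, at most $2b+2$ small items are split. Moving them entirely to $D'$
gives $\Vol(D')\le\Vol(D)+5\tau C^*+O(1)$. Finally, pack $D'$ by
Fact~\ref{f:chp}, noting that $1/(1-\rho)\le m/(m-1)$.
\end{prf}

\begin{theorem}
\label{thm:upper}
For every fixed $\rho\le1/2$, Algorithm~\ref{alg} runs in deterministic
polynomial time and has asymptotic ratio at most
$1+1/m-4/m^2+O(m^{-5/2})$, where $m=\lfloor1/\rho\rfloor$ and the implied
constant is absolute.
\end{theorem}

\begin{prf}
The loops have polynomial length, and the sets formed by the algorithm have
size at most $m+5$. The running time is therefore polynomial. By
Fact~\ref{f:hm}, the algorithm finds at least a fraction $\beta$ of the
largest possible number of disjoint sets, where
\[
\beta=\frac4m-O(m^{-3/2}).
\]
We may assume $\beta\le4/(m+5)$, which is equivalent to
$\frac1{m+5}\le\frac{1-\beta}{m+1}$.

Take an optimal packing. From each bin, remove small items one at a time
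until none is left or the removed items have volume at least $\tau$. This
removes volume at most $2\tau$ per bin. Every bin is now safe or consists of
at least $m+1$ large items and nothing else. Among the bins that are not
safe, let $n_1$ be critical, and let $n_2$ have at least $m+5$ items.

Consider the iteration in which the numbers $n_P$ count the patterns of these
$n_1$ critical bins, and identify the tokens with these bins. The set packing
instance has $n_1$ disjoint sets, so the algorithm opens $t\ge\beta n_1$
bins. Obtain $X'$ from the whole input by deleting the items of the $t$
critical bins whose tokens were used. Each opened bin has the pattern of its
token. Hence $X$ and $X'$ have the same number of large items of each type,
and both contain all small items.

Of the $C^*-t$ bins that remain in $X'$, let $\mathcal B$ consist of those
that are not safe. Then
\[
\mu:=\sum_{B\in\mathcal B}\frac1{|B|}
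\le\frac{n_1-t}{m+1}+\frac{n_2}{m+5}
\le\frac{1-\beta}{m+1}\,C^* .
\]
We want to select one item from each $B\in\mathcal B$. Selecting each item of
$B$ to the extent $1/|B|$ gives total $s$-weight and total $l$-weight at most
$\mu$. By the vertex bound, some fractional selection with these two bounds
is integral in all but two bins. So there is an integral selection of volume
at most $\mu+2$. The selected items are large, and removing them makes every
bin safe.

We have partitioned $X'$ into $C^*-t$ safe bins and a set $D$ of removed
items with $\Vol(D)\le\mu+2+2\tau C^*$. When the algorithm tries the profile
of these bins, Lemma~\ref{lem:rebuild} bounds its total number of bins by
\[
C^*+\frac m{m-1}\Bigl(\frac{1-\beta}{m+1}+7\tau\Bigr)C^*+O(1).
\]
The theorem follows from $m/(m^2-1)=1/m+O(m^{-3})$ and $\tau=m^{-3}$.
\end{prf}

\begin{theorem}
\label{thm:main}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, as $\rho\to0$ we have, with
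$m=\lfloor1/\rho\rfloor$,
\[
\alpha(\rho)=1+\frac1m-\frac{4+o(1)}{m^2}
=\frac1{1-\rho}-\bigl(5-\{1/\rho\}+o(1)\bigr)\rho^2 .
\]
\end{theorem}

\begin{prf}
The first equality combines Theorem~\ref{thm:lower}(a) and
Theorem~\ref{thm:upper}. For the second, $1/\rho=m+\{1/\rho\}$ gives
\[
\frac1{1-\rho}=1+\frac1{m-1+\{1/\rho\}}
=1+\frac1m+\frac{1-\{1/\rho\}}{m^2}+O(m^{-3}),
\]
and $m^{-2}=(1+o(1))\rho^2$.
\end{prf}

\section{Conclusions}

Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determined the best
polynomial-time asymptotic ratio for 2-dimensional vector packing with
weights at most $\rho$, up to an error of $o(\rho^2)$. The ratio of the
linear-time algorithm of~\cite{OPR} exceeds it by at most $(5+o(1))\rho^2$.
The lower bounds also hold in three or more dimensions, since a coordinate
can be repeated. Our results concern small $\rho$, and we have not estimated
the constant $m_0$ in Theorem~\ref{thm:lower}. The degree of the running time
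of Algorithm~\ref{alg} grows with $m$, so it serves to locate the threshold
and is not meant for large data sets. We leave open whether the same
second-order term can be reached in linear time, and whether the constant 4
can be obtained from $\mathrm{P}\ne\mathrm{NP}$ alone.

\end{document}
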